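# A sharp fourth-power limit for economic model predictive control with zone tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic model predictive control (EMPC) with zone tracking predicts with a nominal model and relies on the tracked zone for robustness. We determine how much can be gained by tuning it. We consider controllable linear plants with $n$ states, bounded additive disturbances, a positive definite quadratic state cost, and constraints that do not obstruct the linear-quadratic closed loop. Target zones are sublevel sets of the cost. The controller has the terminal equality constraint and unweighted distance penalty of Decardi-Nelson and Liu.

Let $\delta_*$ be the lowest cost level that contains a robust control invariant set. A suitable tuning attains every level above $(4n^2+1)^2\delta_*$. Our main result shows that this order is optimal: for some plants, no tracked subset of the target zone containing the optimal steady state, no penalty weights and no horizon attain a level below a constant times $n^4\delta_*$. If the state must stay in the tracked zone itself and the horizon is long, the same lower bound holds for every continuous nonnegative penalty that vanishes on that zone.

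**Keywords:** Predictive control; zone tracking; risk factor; robust control invariance; performance limits.

## 1 Introduction

Zone tracking combines an economic objective with the requirement that the state reach a prescribed set [2,3]. Decardi-Nelson and Liu [1] extended it to disturbed systems. Their controller tracks a robust control invariant *economic zone*, obtained by capping the economic cost at a *risk factor*. They prove finite-step convergence to this zone under conditions that include its containing a certain Lyapunov level set. How much larger than the smallest robust control invariant set must the zone be? Could a better analysis, or a better choice of zone, remove the difference?

Later designs change the tracked zone. Ellipsoidal zones with back-off are used in [4]. A shrunken zone with a terminal set is used in [5], again under a sufficient Lyapunov condition. On the negative side, particular nominal MPC laws can have no robustness at all [6], and exact worst cases for several transient properties of finite-horizon linear-quadratic (LQ) control are computed in [7]. To our knowledge, no earlier lower bound compares the *best tuning* of a zone-tracking controller with unrestricted feedback.

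We make this comparison for linear plants with quadratic state costs and wide constraints (Assumptions 1 and 2). These belong to the class treated in [1], so the lower bounds also limit any general theorem for that class. The contributions are:

- An upper bound of $(4n^2+1)^2$ on the ratio between the cost level attainable by the controller of [1] and the lowest robustly invariant level.
- A matching lower bound of order $n^4$. It covers all weights, all horizons, and all tracked subsets of the target zone that contain the optimal steady state, whether or not they are convex or invariant.
- A necessary condition for staying in the tracked zone. With long horizons and full-dimensional disturbances, the zone must contain almost all of the minimal invariant set of the *unpenalized* controller, whatever the zone penalty.

The upper bound uses the Hankel estimate of Boyd and Doyle [8]. The small invariant zone in the lower bound is maintained by nonlinear feedback, which is known to help in peak control [9]. Its scheduling rule adapts an idea from harmonic analysis, which turns a Carleson bound on averages into a pointwise bound [10,11].

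Section 2 formulates the problem, and Section 3 constructs the plant. Section 4 proves the three theorems. Section 5 illustrates one failure mechanism, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $|x|_Q^2=x^\top Qx$. We write $a_+=\max\{a,0\}$. Sums of sets are Minkowski sums. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $e_0=e_{m+1}=0$. A causal filter is identified with its series $G(\lambda)=\sum_{t\ge0}G_t\lambda^t$, where $\lambda$ is the unit delay.

### 2.2 System description and control problem formulation

Consider
$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad \ell_e(x)=|x|_Q^2,\tag{1}$$
with $x\in\mathbb X\subset\mathbb R^n$, $u\in\mathbb U$, $w\in\mathbb W=\{\|w\|_\infty\le1\}$, $E\ne0$ and $x(0)\in\mathbb X_0$.

**Assumption 1 (Regularity).** The pair $(A,B)$ is controllable, $B$ has full column rank, and $Q\succ0$. The sets $\mathbb X,\mathbb U$ are compact and convex. The set $\mathbb X_0$ is compact and contains $0$.

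Let $u=Kx$ be the LQ feedback, which minimizes $\sum_{t\ge0}\ell_e(x(t))$ without constraints or disturbances. Let $x^\top Px$ be its cost. Then $A_K=A+BK$ is Schur stable and
$$P=Q+A_K^\top PA_K,\qquad B^\top PA_K=0.\tag{2}$$
The minimal disturbance invariant set [12] of this loop is
$$\mathbb F=\Big\{\sum_{j\ge0}A_K^jEw_j:\ w_j\in\mathbb W\Big\}=A_K\mathbb F+E\mathbb W.$$
It is compact, convex and symmetric.

**Assumption 2 (Wide constraints).** Let $\mathbb D\supseteq\mathbb F$ be the closure of the set of states reachable from $\mathbb X_0$ under $u=Kx$. Then $\mathbb D\subset\operatorname{int}\mathbb X$ and $K\mathbb D\subset\operatorname{int}\mathbb U$.

These plants are strictly dissipative with zero storage, and for $N\ge n$ they meet the standing Assumptions 1–5 of [1].

A *tuning* consists of a compact tracked zone $\mathbb X_e\ni0$, weights $c_1,c_2\ge0$, and a horizon $N\ge1$. The condition $0\in\mathbb X_e$ is forced by the dissipativity assumption of [1], which can hold only at the optimal steady state $0$. At the state $x$, the controller of [1] solves
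$$\begin{aligned}\min\ &\sum_{k=0}^{N-1}\big(\ell_e(z_k)+\ell_z(z_k)\big)\\ \text{s.t. }&z_{k+1}=Az_k+Bu_k,\quad z_k\in\mathbb X,\quad u_k\in\mathbb U,\quad z_0=x,\quad z_N=0,\end{aligned}\tag{3}$$
where
$$\ell_z(z)=\min_{z'\in\mathbb X_e}\big(c_1\|z-z'\|_1+c_2|z-z'|^2\big),\tag{4}$$
and applies $u_0$. Ties are broken by an arbitrary fixed function of $x$.

**Definition 1 (Robust control invariance).** A nonempty compact set $\mathbb S\subseteq\mathbb X$ is robust control invariant (RCI) if each $x\in\mathbb S$ admits $u\in\mathbb U$ with $Ax+Bu+E\mathbb W\subseteq\mathbb S$.

**Definition 2 (Attainment).** A controller attains a set if, for every $x(0)\in\mathbb X_0$ and every disturbance sequence, it remains feasible and the state lies in that set at all sufficiently large times.

For the target zones $\mathbb X_t(\delta)=\{x\in\mathbb X:\ell_e(x)\le\delta\}$, define
$$\begin{aligned}\delta_*&=\inf\{\delta:\ \mathbb X_t(\delta)\text{ contains an RCI set}\},\\ \delta_Z&=\inf\{\delta:\ \text{some tuning with }\mathbb X_e\subseteq\mathbb X_t(\delta)\text{ attains }\mathbb X_t(\delta)\}.\end{aligned}$$

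The zone with risk factor $\delta$ in [1] is an RCI set on which $\ell_e(x+Ew)\le\delta$ for all $w\in\mathbb W$. Every RCI set contains a translate of the symmetric set $E\mathbb W$. Hence the least risk factor that admits such a zone lies in $[\delta_*,4\delta_*]$. Our problem is to bound $\delta_Z/\delta_*$.

## 3 Construction of the worst-case plant

The plant has three decoupled parts. A core defeats small weights, a second unit defeats all other weights, and a third excludes short horizons.

### 3.1 A cascade with separated time scales

Fix $m\ge3$ and a small $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. Put $\alpha_k=\varepsilon^{2k}$ and $\beta_i=\varepsilon^{2i-1}$. A scalar disturbance drives the filters
$$p_0(t+1)=w(t),\qquad p_k(t+1)=p_k(t)+\alpha_kd_k(t),\qquad d_k=p_{k-1}-p_k,\quad 1\le k\le m.$$

For $2\le i\le m$, let $\pi_i$ be the orthogonal projection onto $e_1-e_i$. For $m<i\le2m$, let $\pi_i=e_1e_1^\top$. With factors ordered from left to right, define
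$$\Phi(\lambda)=\prod_{i=2}^{2m}\big(I-2H_i(\lambda)\pi_i\big),\qquad H_i(\lambda)=\frac{\beta_i(1+\lambda)}{2\,(1-(1-\beta_i)\lambda)}.$$
Since $1-2H_i=(1-\beta_i-\lambda)/(1-(1-\beta_i)\lambda)$ has modulus one on the unit circle, $\Phi$ is an isometry of $\ell^2$. Each $H_i$ is a probability generating function. Expanding the product gives
$$\Phi=\sum_{S\subseteq\{2,\dots,2m\}}C_SH_S,\qquad C_S=\prod_{i\in S}(-2\pi_i),\qquad H_S=\prod_{i\in S}H_i.\tag{5}$$

The input is $v\in\mathbb R^m$, and
$$y(t+1)=d(t)+(\Phi v)(t).\tag{6}$$
The cascade is Schur stable. It has $4m$ states: $m+1$ for $p$, $2m-1$ for $\Phi$, and $m$ for $y$. Its input matrix has full column rank because $\Phi(0)$ is invertible.

### 3.2 A small invariant zone

**Proposition 1.** For small $\varepsilon$, a causal strategy with bounded inputs keeps $|y(t)|\le8.99$ from the zero initial state, for all disturbances.

*Proof.* We have $|p_k|\le1$, $|d_k|\le2$, and
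$$(1-\alpha_j)d_j(t)^2=p_{j-1}(t)^2-p_j(t)^2-\frac{p_j(t+1)^2-p_j(t)^2}{\alpha_j}.$$
Summing over $j\le k$ and over an interval $\mathcal I$ of times gives
$$\sum_{t\in\mathcal I}\sum_{j\le k}d_j(t)^2\le2|\mathcal I|+4/\alpha_k.\tag{7}$$

Regard $d_k$ as a demand that may be served with a delay. Partition time into consecutive *$k$-blocks* of length $b_k=1/\alpha_{k-1}$. These partitions are nested. Let $\bar d_k(t)$ be the mean of $d_k$ over the $k$-block preceding the one that contains $t$, with $d=0$ at negative times. Call $t$ *$k$-free* if
$$\sum_{j<k}\bar d_j(t)^2\le16.$$

Every time is $1$-free. For $k\ge2$, let $\mathcal I$ be a $k$-block with predecessor $\mathcal I^-$. Jensen's inequality and (7) give
$$\sum_{t\in\mathcal I}\sum_{j<k}\bar d_j(t)^2\le\sum_{t\in\mathcal I^-\cup\mathcal I}\sum_{j<k}d_j(t)^2\le8b_k.$$
So at least half of the times in each $k$-block are $k$-free.

In each $k$-block, deliver the service $\hat d_k(t)=2\bar d_k(t)$ at $k$-free times until the total $b_k\bar d_k$ has been delivered, reducing the last instalment if necessary. At all other times put $\hat d_k(t)=0$. This rule is causal and finishes within the block. If $k$ is the largest index served at time $t$, then $t$ is $k$-free, so
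$$|\hat d(t)|^2\le4\sum_{j\le k}\bar d_j(t)^2\le4(16+4)=80.$$

Apply the bounded input $v=\hat d-d$. Then $y(t+1)=\hat d(t)+((\Phi-I)v)(t)$. The partial sums of $v_k$ are bounded by $4b_k$, and the coefficients of $(1-\lambda)H_i$ have absolute sum at most $2\beta_i$. Hence
$$\|H_iv_k\|_\infty\le8\beta_ib_k\le8\varepsilon\qquad(i\ge k).$$
If $S\neq\emptyset$ has no index $i\ge k$, then $C_Se_k=0$. By (5), $(\Phi-I)v$ is therefore $O(\varepsilon)$, with a constant depending only on $m$. Since $\sqrt{80}<8.99$, the claim follows. ∎

### 3.3 A large economic response

**Proposition 2 (Core).** For every $m\ge3$ there is a controllable plant with $4m$ states, $Q=I$, $B$ of full column rank and $E$ of full row rank, such that:

1. with sufficiently wide constraints, it has an RCI set that contains $0$ and lies in $\{|x|\le9\}$;
2. its set $\mathbb F$ contains a point of norm greater than $m^2+2$.

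*Proof.* **The optimal impulse response.** First give the cascade the cost $|y|^2$. The transfer function from $p_0$ to $d$ is
$$T=\sum_{k=0}^m(e_{k+1}-e_k)\Pi_k,\qquad\Pi_k(\lambda)=\prod_{j=1}^k\frac{\alpha_j\lambda}{1-(1-\alpha_j)\lambda}.$$
After a unit disturbance impulse, the optimal input minimizes $\|T+\Phi v\|_{\ell^2}$. Because $\Phi$ is an isometry, the optimal output is, up to a delay,
$$Y=T-\Phi V,\qquad V_t=\sum_{j\ge0}\Phi_j^\top T_{t+j}.$$

We evaluate $Y$ at the increasing points $\lambda_i=1-\varepsilon^{2i+1/2}$, $m\le i\le2m$, and let $\varepsilon\to0$. Put $O_k=\prod_{j=2}^k(I-2\pi_j)$, with $O_0=O_1=I$. For $j\le m$, the reflection $I-2\pi_j$ swaps $e_1$ and $e_j$. Therefore
$$O_ke_1=e_k\quad(1\le k\le m),\qquad e_m^\top O_i=(-1)^{i-m}e_1^\top\quad(m\le i\le2m).$$
We have $\Pi_k(\lambda_i)\to1$ for all $k$. Also $H_j(\lambda_i)$ tends to $1$ for $j\le i$ and to $0$ for $j>i$. Thus $T(\lambda_i)\to0$ and $\Phi(\lambda_i)\to O_i$.

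To evaluate $V$, take independent random variables $\tau_k,\theta_S$ with generating functions $\Pi_k,H_S$. Then
$$V(\lambda)=\sum_{k=0}^m\sum_SC_S^\top(e_{k+1}-e_k)\,\mathbf E\big[\lambda^{\tau_k-\theta_S}\mathbf 1\{\theta_S\le\tau_k\}\big].$$
Here $\tau_0=\theta_\emptyset=0$. In the other cases, $\alpha_k\tau_k$ and $\beta_{\max S}\theta_S$ converge in distribution to a unit exponential variable, because the slowest geometric summand dominates. So at $\lambda=\lambda_i$ the expectation tends to $1$ if $S\subseteq\{2,\dots,k\}$ and to $0$ otherwise. The matrices $C_S$ with $S\subseteq\{2,\dots,k\}$ sum to $O_k$. Hence
$$e_1^\top V(\lambda_i)\to\sum_{k=0}^m(O_ke_1)^\top(e_{k+1}-e_k)=1-m,$$
and $e_m^\top Y(\lambda_i)\to(-1)^{i-m}(m-1)$. Each monomial has variation at most one on $[0,1]$, so
$$\sum_t|e_m^\top Y_t|\ \ge\sum_{i=m+1}^{2m}\big|e_m^\top\big(Y(\lambda_i)-Y(\lambda_{i-1})\big)\big|\ \to\ 2m(m-1)>m^2+2.\tag{8}$$
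Fix $\varepsilon$ so that Proposition 1 holds and a finite partial sum on the left of (8) exceeds $m^2+2$.

**Regularization.** Give the states other than $y$ a small weight $\mu>0$, and append the disturbance columns $\mu I$. Perturb $(A,B)$ slightly to a controllable pair; such pairs are dense.

Apply the inputs of Proposition 1, computed from the past values of the original scalar disturbance. The cascade is Schur stable and these inputs are bounded. For small perturbations, all states reached from $0$ therefore satisfy $|x|_Q\le9$. Each reached state has an input for which all successors are again reached states. By compactness of the input set, the closure of the reached set is RCI.

Write the nominal trajectory as $\mathcal Ox(0)+\mathcal Gv\in\ell^2$. The LQ-optimal input is
$$v=-(\mathcal G^*Q\mathcal G)^{-1}\mathcal G^*Q\mathcal Ox(0).$$
These operators are norm-continuous in the data, and $\mathcal G^*Q\mathcal G=I$ before the perturbation. So the finite partial sum in (8) still exceeds $m^2+2$. Choosing disturbance signs to match its terms gives the required point of $\mathbb F$. Finally, change coordinates so that $Q=I$. ∎

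### 3.4 The complete plant

Put $r=m^2$ and denote the core state by $\chi$. Append five states, with new inputs $u^1,u^2,u^3$ and new disturbances $w^1,w^2$:
$$\begin{gathered}g^+=u^1,\qquad h^+=u^2,\qquad s^+=2s-u^1-u^2/M+w^1,\\ \zeta^+=u^3,\qquad\sigma^+=\sigma/2+\nu u^3+w^2.\end{gathered}\tag{9}$$
The state vector, in which the distance (4) is measured, is
$$x=(\chi,\Lambda g,h,s,\zeta,\sigma)\in\mathbb R^{4m+5}.$$
The parameters $M,\Lambda\ge1$ and $\nu\in(0,1]$ will be chosen in Theorem 2. The cost is
$$\ell_e=|\chi|^2+g^2+h^2+s^2/4+\zeta^2+\sigma^2.$$
The set $\mathbb X_0$ consists of the states with $0\le s\le r+1$ and all other coordinates zero. The constraints are
$$|\chi|,|g|,|s|,|\zeta|,|\sigma|,|v|,|u^1|,|u^3|\le L,\qquad|h|,|u^2|\le3LM.$$

Assumption 1 holds. We choose $L\ge2r+2$ so that Assumption 2 and Proposition 2(1) hold, and we can do so **independently of $M,\nu,\Lambda$**. Indeed, the LQ problem decouples, and the feedback
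$$u^1=2s,\qquad u^2=u^3=0\tag{10}$$
shows that $Q\preceq P\preceq17Q$ on the appended states. By (2), their LQ loop contracts uniformly. Their inputs are bounded as well, being the next values of $g,h,\zeta$.

## 4 Stability analysis

We first show that small weights leave the LQ behaviour almost unchanged. For $N\ge n$, let the *economic plan* $(Z_k^Nx)_k$ minimize $\sum_k\ell_e(z_k)$ subject only to the nominal dynamics, $z_0=x$ and $z_N=0$. It is unique and linear in $x$. Put $Z_k^N=0$ for $k>N$.

**Proposition 3.** Under Assumptions 1 and 2:

(a) $\sup_k\|Z_k^N-A_K^k\|\to0$ as $N\to\infty$, and $\sup_N\sum_k\|Z_k^N\|<\infty$.

(b) If the economic plan is feasible for (3), every minimizer of (3) satisfies
$$|z_1-Z_1^Nx|_Q^2\le\sum_{k\ge1}\big(c_1\|Z_k^Nx\|_1+c_2|Z_k^Nx|^2\big).\tag{11}$$

(c) For every $\eta>0$ there are $\eta'\in(0,\eta]$ and a compact set $\mathbb D'\supseteq\mathbb D$ with two properties. First, every trajectory of $x^+=A_Kx+Ew+\xi$ from $\mathbb X_0$ with $|\xi|_Q\le\eta'$ stays in $\mathbb D'$, and within $Q$-distance $\eta$ of the trajectory with $\xi=0$. Second, for all large $N$ the economic plan is feasible throughout $\mathbb D'$.

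*Proof.* (a) Let $x^\top P_Nx$ be the cost of the economic plan. Then $P\preceq P_N\preceq P_n$. Following $K$ for $N-n$ steps and then steering to zero shows that $P_N\to P$. Least-squares orthogonality gives
$$\sum_k|Z_k^Nx-A_K^kx|_Q^2=x^\top(P_N-P)x,$$
which proves the limit. Choose $C$ with $P_n\preceq CQ$. While at least $n$ steps remain, each step uses at least a fraction $1/C$ of the remaining cost. The plan therefore decays exponentially, uniformly in $N$.

(b) By orthogonality, the economic cost of $z$ exceeds that of the economic plan by $\sum_k|z_k-Z_k^Nx|_Q^2$. By optimality, this excess is at most the penalty of the economic plan over $k\ge1$. Bound that penalty by taking $z'=0$ in (4).

(c) Take for $\mathbb D'$ a small closed neighbourhood of $\mathbb D$. The first property follows from the stability of $A_K$. The second follows from (a), $A_K\mathbb D\subseteq\mathbb D$ and Assumption 2, since each input is a fixed linear function of two consecutive states. ∎

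**Theorem 1 (Upper bound).** Under Assumptions 1 and 2,
$$\delta_Z\le(4n^2+1)^2\,\delta_*.$$
Every level above this bound is attained when $N$ is large enough and $c_1+c_2$ is small enough.

*Proof.* We first bound $\mathbb F$. For this purpose choose coordinates with $Q=I$ and $B^\top PB=I$. Write $u=Kx+v$, $G_j=A_K^jB$ and $\Gamma=\sum_j\|G_j\|$.

By (2), nominal trajectories satisfy $|x^+|_P^2=|x|_P^2-|x|^2+|v|^2$. Convolution with $G$ is thus an isometry. The Hankel operator $[G_{i+j}]_{i,j\ge0}$ has norm at most $1$ and rank at most $n$, so its nuclear norm is at most $n$. The norms of blocks in distinct rows and columns sum to at most the nuclear norm. Applying this to the blocks $(i,i)$ and then to the blocks $(i,i+1)$, as in [8], gives $\Gamma\le2n$.

Let $\mathbb S\subseteq\{|x|\le\gamma\}$ be RCI, and fix a feedback that keeps it invariant. Along a nominal trajectory $(z_j,v_j)$ of this feedback, (2) gives
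$$v_j=B^\top Pz_{j+1},\qquad Pz_j=z_j+A_K^\top Pz_{j+1}.$$
Iterating yields $v_0=\sum_{j\ge0}G_j^\top z_{j+1}$. Hence $|v|\le\Gamma\gamma$ at every state of $\mathbb S$. For a disturbed trajectory in $\mathbb S$,
$$\sum_{j<t}A_K^jEw(t-1-j)=x(t)-A_K^tx(0)-\sum_{j<t}G_jv(t-1-j).$$
The disturbances are arbitrary. Letting $t\to\infty$, we obtain
$$\max_{x\in\mathbb F}|x|_Q\le(1+\Gamma^2)\gamma\le(4n^2+1)\gamma.$$

Now fix $\eta>0$. For large $N$ and small weights, Proposition 3(a,b) gives $|z_1-A_Kx|_Q\le\eta'$ on $\mathbb D'$. By part (c) and induction, the controller remains feasible and stays within $\eta$ of the LQ trajectory, which converges to $\mathbb F$. Since $\eta$ is arbitrary, the theorem follows. ∎

The main result shows that no tuning improves the order of this bound.

**Theorem 2 (Lower bound for all tunings).** For every $m\ge3$, the parameters of the plant in Section 3.4, which has $n=4m+5$ states, can be chosen so that:

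1. a state feedback brings all of $\mathbb X_0$ into an RCI subset of $\mathbb X_t(90)$ within two steps and keeps it there;
2. no tuning with $\mathbb X_e\subseteq\mathbb X_t(m^4)$ attains $\mathbb X_t(m^4)$, although $\mathbb X_0\subseteq\mathbb X_t(m^4)$.

In particular, $\delta_Z\ge m^4\delta_*/90$.

*Proof.* Combine (10) with a feedback for the core's RCI set. From time $2$ on, we have $|\chi|\le9$, $|g|\le2$, $|s|\le1$, $|\sigma|\le2$ and $h=\zeta=0$. These bounds on the appended states are invariant, and they give $\ell_e<90$. This proves the first claim.

For the second claim, apply Proposition 3 to the core alone with $\eta=1/2$. Choose $N_0\ge n$ and $c_0>0$ such that, for $N\ge N_0$, $c_1+c_2\le c_0$ and $\chi\in\mathbb D'$,

- the core's economic plan is feasible;
- $|Z_1^N\chi-A_K\chi|\le\eta'/2$;
- the right side of (11) is at most $(\eta'/2)^2$.

Choose an integer $J$ with $2^J\ge32L$, and then put
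$$\begin{gathered}N_1=\max\{N_0,J+1\},\qquad\nu=2^{-N_1-1}/L,\qquad C_1=J(r+2nL),\\ M\ge8(C_1+r),\qquad\Lambda>8(1+1/c_0)(4LM)^2.\end{gathered}$$
The plant is now fixed. Take any tuning with $\mathbb X_e\subseteq\mathbb X_t(r^2)$, and write $c=c_1+c_2$.

**Case 1: $N<N_1$.** At $x(0)=0$ the optimal input is zero. The disturbance $w^2=1$ gives $\sigma(1)=1$. Every admissible prediction from there has $\sigma_N\ge2^{-N}-2\nu L>0$. Problem (3) is infeasible.

**Case 2: $N\ge N_1$ and $c\le c_0$.** Start at $0$. Suppose the current state lies in $\mathbb X$ and has $\chi\in\mathbb D'$ and $s=\sigma=0$. From step $1$ on, its economic plan is the core's plan with all appended coordinates zero. This plan is feasible, and the right side of (11) involves only the core.

The first predicted state therefore has core part $A_K\chi+\xi$ with $|\xi|\le\eta'$, and its coordinates $g,h,s,\zeta,\sigma$ are at most $1/2$ in absolute value. Choose $w^1,w^2$ to reset $s,\sigma$ to zero. By Proposition 3(c), this can be continued for any core disturbance, and $\chi(t)$ stays within $1/2$ of the LQ trajectory.

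By Proposition 2(2), a finite disturbance sequence drives the LQ trajectory from $0$ to norm greater than $r+2$. Repeat this sequence, separated by long runs of zeros. Then $|\chi(t)|>r$ infinitely often.

**Case 3: $N\ge N_1$ and $c>c_0$.** Let $a\in[0,r]$ be the largest value of $g$ on $\mathbb X_e$, and put $\Delta=s-a$. Predictions obey
$$\Delta_k=2\Delta_{k-1}-(g_k-a)-h_k/M.\tag{12}$$
We claim that every minimizer of (3) at a state with $\Delta_0\ge1/2$ satisfies
$$|h_1|\le M(2\Delta_0+1/4),\qquad g_1\le a+1/8.\tag{13}$$

Modify the first $J$ values of $u^1$ and $u^2$ so that
$$\hat g_1=\dots=\hat g_J=a,\qquad\hat h_1=M(2\Delta_0-2^{1-J}\Delta_J),\qquad\hat h_2=\dots=\hat h_J=0.$$
Then $\hat\Delta_k=2^{k-J}\Delta_J$ for $1\le k\le J$. Thus $\hat s_k$ lies between $a$ and $s_J$, and the two plans coincide after step $J$. Since $|\Delta_J|\le2L$ and $\Delta_0\le L$,
$$0\le\hat h_1\le M(2\Delta_0+1/8)\le3LM.$$
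The modified plan is therefore feasible.

For $q\ge0$, put $\varphi(q)=c_1q+c_2q^2$ and $\psi(q)=q^2+\varphi(q)$. The function $\psi$ is strictly increasing and superadditive. In (4), use a point of $\mathbb X_e$ with $g=a$. This bounds the modified stage cost at step $k$ by $\psi(\hat h_k+r)+n\psi(2L)$. Its sum over $1\le k\le J$ is at most $\psi(\hat h_1+C_1)$.

By optimality, the original stage cost at step $1$ cannot exceed this sum. All points of $\mathbb X_e$ have $|h|\le r$ and $g\le a$, so
$$\psi\big((|h_1|-r)_+\big)+\varphi\big(\Lambda(g_1-a)_+\big)\le\psi(\hat h_1+C_1)\le(1+c)(4LM)^2.$$
The first term gives $|h_1|\le\hat h_1+C_1+r\le M(2\Delta_0+1/4)$. If $g_1>a+1/8$, the second term would be at least $c\Lambda/8>(1+c)(4LM)^2$. This proves (13).

By (12) and (13), $\Delta_1\ge-3/8$. Start from $s(0)=a+1/2$ and apply the constant disturbance $w^1=1$, with all other disturbances zero. If the controller ever becomes infeasible, we are done. Otherwise $1/2\le\Delta(t)\le L$ for all $t$, and
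$$\frac{h(t+1)}M=2\Delta(t)-\Delta(t+1)-\big(g(t+1)-a\big)+1\ge\Delta(t)-\Delta(t+1)+1.$$
The time average of $h$ has lower limit at least $M>r$. So the state is outside $\mathbb X_t(r^2)$ infinitely often. ∎

**Remark 1.** Appending up to three states $x_i^+=u_i$, with cost $x_i^2$ and bounds $L$, leaves the proof unchanged. The worst-case ratio $\delta_Z/\delta_*$ over plants with $n$ states is therefore $\Theta(n^4)$.

**Remark 2.** The parameter $M$ can be taken arbitrarily large after $c_0$ is fixed. In Case 3, a constant disturbance then causes either infeasibility or an average economic cost of at least $M^2$. Without the zone penalty, long horizons attain a level independent of $M$, by Theorem 1. Zone tracking can thus be arbitrarily harmful in a fixed dimension.

Case 3 exploits the scaling of the distance in (4). However, Theorem 2 of [1] concludes that the *tracked zone itself* is attained. For that conclusion, changing the penalty does not help at long horizons.

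**Theorem 3 (Arbitrary zone penalties).** Suppose Assumptions 1 and 2 hold and $E$ has full row rank. For every $\eta\in(0,1)$ there is $N_0$, depending only on the plant and $\eta$, with the following property. Let $N\ge N_0$ and $0\in\mathbb X_e$, and replace (4) by any continuous $\ell_z\ge0$ that vanishes on $\mathbb X_e$. If the controller attains $\mathbb X_e$, then
$$(1-\eta)\mathbb F\subseteq\mathbb X_e.$$
In particular, the core with wide constraints has $n=4m$ and $\delta_*\le81$, but for long horizons it cannot attain a tracked zone with risk factor at most $m^4$.

*Proof.* Let $\Omega$ be the set of closed-loop states reachable from $0$. We first show that $\Omega\subseteq\mathbb X_e$. Without disturbances, shifting the optimal plan shows that the optimal value decreases by at least $\ell_e(x)$ per step, so the state tends to $0$. Since $E\mathbb W$ is a neighbourhood of $0$, a disturbance can then return it exactly to $0$. Every point of $\Omega$ can thus be visited periodically, and must belong to $\mathbb X_e$.

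Choose $\kappa\in(0,1)$ with $\kappa\mathbb F\subseteq E\mathbb W$. A common summand can be cancelled from an inclusion of compact convex sets, so $A_K\mathbb F\subseteq(1-\kappa)\mathbb F$. By Proposition 3, for large $N$ the economic plan is feasible on $\mathbb F$, and
$$Z_k^N\mathbb F\subseteq\mathbb F\quad(k\ge0),\qquad(Z_1^N-A_K)\mathbb F\subseteq\tfrac{\eta\kappa}2\mathbb F.$$

Suppose $\tau\mathbb F\subseteq\Omega$ with $0\le\tau\le1-\eta$. From any point of $\tau\mathbb F$, the economic plan stays in $\tau\mathbb F\subseteq\mathbb X_e$. It pays no penalty, so it is the unique minimizer of (3). Hence $\Omega\supseteq\tau Z_1^N\mathbb F+E\mathbb W$. Moreover,
$$\tau Z_1^N\mathbb F+E\mathbb W+\tfrac{\eta\kappa}2\mathbb F\ \supseteq\ \tau\mathbb F+(1-\tau)E\mathbb W\ \supseteq\ (\tau+\eta\kappa)\mathbb F.$$
Cancelling gives $(\tau+\eta\kappa/2)\mathbb F\subseteq\Omega$. Starting from $\tau=0$, finitely many repetitions prove the inclusion. The last assertion follows from Proposition 2 with $\eta=1/(m^2+2)$. ∎

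**Remark 3.** These results do not contradict Theorem 2 of [1]. They show that its hypotheses cannot be relaxed to robust control invariance of the zone, even with a margin of order $o(n^4)$ in the risk factor.

## 5 Illustrative example

An idealized version of Case 3 can be solved explicitly. It is not used in the proofs. Consider
$$s^+=2s-u^1-u^2/M+w.$$
Let the zone act as a hard limit $|u^1|\le a$, and let the controller minimize $\sum_k(u_k^2)^2$ over bounded nominal trajectories of infinite length.

If $\Delta=s-a>0$, boundedness requires $\sum_{k\ge0}2^{-k-1}u_k^2\ge M\Delta$. By the Cauchy–Schwarz inequality, the optimal plan is $u_k^1=a$ and $u_k^2=\tfrac32M\Delta\,2^{-k}$. The closed loop is
$$\Delta^+=\Delta/2+w.$$
Under $w\equiv1$, we get $\Delta\to2$ and $u^2\to3M$, for every $a$. Resizing the zone moves this equilibrium but does not reduce the effort of the weak actuator. In contrast, the feedback (10) has $u^2=0$ and, after one step, $|u^1|\le2$.

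## 6 Concluding remarks

For linear plants with quadratic state costs and wide constraints, the best tuning of the controller in [1] needs, in the worst case, a cost level $\Theta(n^4)$ times the lowest robustly invariant one. This is a factor $\Theta(n^2)$ in the radius of the zone. The order is already achieved without a zone penalty, and no choice of tracked zone, weights or horizon improves it.

The examples have widely separated time scales and a number of inputs proportional to $n$, and their constants are not optimized. Theorem 2 concerns the terminal equality constraint and the penalty (4). Theorem 3 allows other penalties but requires the tracked zone itself to be attained. Neither covers terminal sets as in [5], or designs that both change the penalty and allow the state to leave the tracked zone.
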